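\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}[mylemma]{Theorem}
\newtheorem{myconjecture}[mylemma]{Conjecture}
\theoremstyle{definition}
\newtheorem{mydefinition}[mylemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DC}{\Delta_{\mathcal C}}
\newcommand{\Db}{\Delta_b}
\newcommand{\V}[1]{\texttt{V#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{abstract}
A circuit walk in a polyhedron moves by maximal steps in directions that become edge directions when the facets are translated. Stephen and Yusun showed that such walks satisfy the Hirsch bound in every realization of the unbounded Klee-Walkup polyhedron. With Borgwardt they extended this to all $4$-dimensional polyhedra with $8$ facets.

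We prove that every $d$-dimensional polyhedron with $f\le d+6$ facets, bounded or not, has circuit diameter at most $f-d$. This settles the circuit $5$-step and $6$-step conjectures. More precisely, if $f-d\le 6$ or $d\le 3$, the largest circuit diameter equals the largest graph diameter of a \emph{bounded} polytope with the same parameters. The latter is an upper bound for all $f$ and $d$, provided that no recession direction is parallel to more than $d+2$ facets. We also realize the bounded Klee-Walkup polytope with circuit diameter $5$, contrary to a speculation of Stephen and Yusun.
\end{abstract}

\title{Circuit Diameter and the 6-Step Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The Hirsch bound $f-d$ on the graph diameter of a $d$-dimensional polyhedron with $f$ facets fails much earlier for unbounded polyhedra than for polytopes. The unbounded example $U_4$ of Klee and Walkup~\cite{KW67} has $f-d=4$. Polytopes satisfy the bound whenever $f-d\le6$~\cite{BS11}, and the first bounded counterexample, due to Santos~\cite{San12}, has $f-d=43$. Stephen and Yusun~\cite{SY15} proved that $U_4$ satisfies the bound, in every realization, once edge walks are replaced by circuit walks. Borgwardt, Stephen and Yusun~\cite{BSY18} then proved the same for all polyhedra with $(f,d)=(8,4)$.

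Here we give a general reason for these results. An unbounded polyhedron is one part of a polytope whose other part lies beyond the hyperplane at infinity. We show that an edge path through the missing part can be replaced by a circuit walk that is no longer, as long as no recession direction is parallel to more than $d+2$ facets. When $f-d\le 6$ or $d\le3$ we remove this restriction and construct matching examples, which determines the largest circuit diameter exactly. In particular, circuit walks satisfy the Hirsch bound in every polyhedron with $f-d\le6$.

\section{Circuit Walks and Diameters}

\subsection{Background and Definitions}

All our polyhedra have a vertex. After passing to the affine hull we may write them as $P=\{x\in\R^d: Ax\ge b\}$, where $A$ is a real matrix of rank $d$.

\begin{mydefinition}[\cite{BFH15}]
A \emph{circuit} of $P$ is a vector $g\neq0$ such that $Ag$ has minimal support among the non-zero vectors in the image of $A$. Equivalently, $g$ is orthogonal to $d-1$ linearly independent rows of $A$. A \emph{circuit step} moves from $x\in P$ to $x+\alpha g$, where $g$ is a circuit and $\alpha>0$ is the largest number with $x+\alpha g\in P$. A \emph{circuit walk} is a sequence of such steps.
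\end{mydefinition}

We write $\dist(x,y)$ for the least number of steps in a circuit walk from $x$ to $y$; here $x$ need not be a vertex. The \emph{circuit diameter} of $P$ is the maximum of $\dist(u,v)$ over ordered pairs of vertices. Redundant inequalities can only add circuits, so an upper bound for the facet description holds for every description. Our lower bounds are for facet descriptions.

For upper bounds we use the slacks $Ax-b$ as coordinates. Then
$$P=(c+W)\cap\R^N_{\ge0},\qquad |N|=f,\qquad \dim W=d,$$
where $W$ is a linear subspace. The circuits are the support-minimal non-zero vectors of $W$, and the \emph{recession directions} are the non-zero non-negative vectors of $W$. We call $m=f-d$ the \emph{excess}, and write $Z(x)=N\setminus\supp x$. Every $g\in W$ is a sum of circuits that \emph{conform} to $g$, meaning that each of their non-zero entries has the sign of the corresponding entry of $g$~\cite{Roc69}.

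Call $P$ \emph{generic} if no point of $c+W$ has more than $d$ zeros. Equivalently, the coordinates vanishing at any point of $c+W$ are linearly independent on $W$. A generic $P$ is simple and $d$-dimensional, and its vertices are its points with $d$ zeros. A non-empty face $\{x\in P:x_J=0\}$, written in the coordinates $N\setminus J$, is generic of dimension $d-|J|$ and excess $m$. Its circuit walks are circuit walks of $P$. We allow coordinates that vanish nowhere on $P$.

The reduction to generic right-hand sides goes back to~\cite{BSY18}. We need the following form.

\begin{mylemma}\label{perturb}
There are vectors $\eta_n\to0$ such that each $P_n=(c+\eta_n+W)\cap\R^N_{\ge0}$ is generic and every vertex of $P$ is a limit of vertices of the $P_n$. If all $P_n$ have circuit diameter at most $k$, then so does $P$.
\end{mylemma}

\begin{proof}
The non-generic translates correspond to finitely many proper affine subspaces of $\R^N$, so we can choose $\eta_n\ge 0$ outside them. Given a vertex $u$ of $P$, let $u_n$ be a vertex of $P_n$ minimizing $\sum_{j\in Z(u)}x_j$. The minimum tends to $0$ because $u+\eta_n\in P_n$. A vector of $W$ is determined by its coordinates in $Z(u)$, so $u_n\to u$.

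Now take walks of length at most $k$ from $u_n$ to $v_n$, where $v_n\to v$. Along a subsequence they use the same circuits, and each step is blocked by the same coordinate. The points of the walks then converge. Each limiting step is maximal or has length zero, and we discard those of length zero.
\end{proof}

\subsection{Variants of the Hirsch Conjecture}

Let $\DC(f,d)$ be the largest \emph{circuit} diameter of a $d$-dimensional polyhedron with at most $f$ facets. Let $\Db(f,d)$ be the largest \emph{graph} diameter of a \emph{bounded} one. We use the following known values, collected in~\cite{BS11}. First, for $f>d$,
\begin{equation}\label{low}
\Db(f,2)=\lfloor f/2\rfloor,\qquad \Db(f,3)=\lfloor 2f/3\rfloor-1,
\end{equation}
where the second formula is due to Klee~\cite{Kle64}. Second, for $d\ge4$ and $1\le f-d\le6$,
\begin{equation}\label{few}
\Db(f,d)=f-d,\quad\text{except that}\quad\Db(10,4)=5.
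\end{equation}
This combines results of Klee and Walkup~\cite{KW67}, Goodey~\cite{Goo72}, and Bremner and Schewe~\cite{BS11}.

Borgwardt, Finhold and Hemmecke proposed a circuit version of the Hirsch conjecture.

\begin{myconjecture}[\cite{BFH15}]\label{conj}
$\DC(f,d)\le f-d$.
\end{myconjecture}

The case $f=2d$ is the \emph{circuit $d$-step conjecture}. To our knowledge, the largest case proved so far is $\DC(8,4)=4$~\cite[Theorem~5]{BSY18}, which contains the theorem of~\cite{SY15} on $U_4$. The paper~\cite{BSY18} also relates unbounded to bounded polyhedra: it derives $\DC(f,d)\le f-1$ from a conjectured non-revisiting property of circuit walks in polytopes. Black, Borgwardt and Brugger~\cite{BBB23} found short circuit walks in Todd's monotone counterexample~\cite{Tod80} and in the spindles underlying Santos's construction. Natura~\cite{Nat26} proved the general bound $O(m^2\log m)$, which does not decide any small case. For polygons, Borgwardt, De Loera and Finhold~\cite{BDF16} showed that circuit walks can need $\lfloor f/2\rfloor$ steps.

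Our main result is the following.

\begin{mytheorem}\label{main}
Let $f>d\ge2$, and suppose that $f-d\le6$ or $d\le3$. Then
$$\DC(f,d)=\Db(f,d).$$
In particular, Conjecture~\ref{conj} holds whenever $f-d\le6$, and $\DC(10,5)=5$ and $\DC(12,6)=6$.
\end{mytheorem}

Section~\ref{se:unb} compares circuit walks with edge paths in polytopes for arbitrary $f$ and $d$. Section~\ref{se:few} deduces the upper bound in Theorem~\ref{main} and shows that it is attained in all but two cases. Those two cases come from the Klee-Walkup polytope, in Section~\ref{se:Q4}.

\section{Unbounded Polyhedra}\label{se:unb}

The aim of this section is the following comparison.

\begin{mytheorem}\label{compare}
Let $P$ be a $d$-dimensional polyhedron with $f>d$ facets. If no recession direction of $P$ is parallel to more than $d+2$ facets, then the circuit diameter of $P$ is at most $\Db(f,d)$.
\end{mytheorem}

In slack coordinates the hypothesis says that $|Z(r)|\le d+2$ for each recession direction $r$. It holds, for example, if every $d$ facet normals are linearly independent.

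\subsection{Lifting Circuit Walks}

The proof in~\cite{SY15} crosses an unbounded $2$-face in a single step. Our first lemma provides such steps in any dimension. Directions that can be blocked only by prescribed facets are also used for spindles in~\cite{BBB23}.

\begin{mylemma}\label{lift}
Let $P$ be generic, let $r$ be a recession direction, and let $\pi$ be the projection onto the coordinates in $Z(r)$.
\begin{enumerate}[(a)]
\item $\pi P=(\pi c+\pi W)\cap\R^{Z(r)}_{\ge0}$, and this polyhedron is generic. For $x\in P$, every circuit walk of $\pi P$ from $\pi x$ is the image of a circuit walk of $P$ from $x$ of the same length.
\item Suppose that $r$ is the direction of an unbounded edge at a vertex $y$. Then $\pi P$ has dimension $d-1$ and excess at most $m$, the point $\pi y$ is a vertex of $\pi P$, and its preimage in $P$ is that edge. For all $x\in P$,
$$\dist(x,y)\le\dist(\pi x,\pi y)+1.$$
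\end{enumerate}
\end{mylemma}

\begin{proof}
(a) A point of $c+W$ that is non-negative on $Z(r)$ can be moved into $P$ by adding a multiple of $r$. This gives the description of $\pi P$. Coordinates in $Z(r)$ that are independent on $W$ are independent on $\pi W$, so $\pi P$ is generic.

Let $\bar g$ be a circuit of $\pi W$. Choose $g\in W$ with $\pi g=\bar g$, and add a multiple of $r$ to make $g$ non-negative outside $Z(r)$. Some circuit $h$ conforming to $g$ has $\pi h\ne0$. Since $\pi h$ conforms to the circuit $\bar g$, it is a positive multiple of $\bar g$. No coordinate outside $Z(r)$ decreases along $h$. Hence the maximal step along $h$ projects to the maximal step along $\bar g$.

(b) The set $Z(r)$ contains exactly $d-1$ elements of $Z(y)$. So the kernel of $\pi$ on $W$ is $\R r$, and $\pi y$ has $d-1$ zeros. At least one coordinate has been removed, so the excess does not grow. A walk to $\pi y$ lifts to a walk ending on the unbounded edge, and at most one further step, along $-r$, reaches $y$.
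\end{proof}

In a $1$-dimensional polyhedron every vertex is within one step of every point. So Lemma~\ref{lift} has the following special case.
\begin{equation}\label{jump}
\parbox{0.84\textwidth}{From any point of a $2$-face, a given unbounded edge of that face is reached in at most one step, and the vertex of that edge in at most two.}
\end{equation}

The projections that we meet will have small excess. We need a bound for them that allows an arbitrary starting point. The support-reducing steps in its proof are standard; see for example~\cite{Nat26}.

\begin{mylemma}\label{small}
Let $P$ be generic of excess $m\le3$, let $y$ be a vertex, and let $E\subseteq\supp y$ with $|E|\le1$. Then $\dist(x,y)\le|\supp x\setminus E|$ for every $x\in P$.
\end{mylemma}

\begin{proof}
Suppose first that $|\supp x\cap\supp y|\le1$. We claim that $\dist(x,y)\le d$, and use induction on $d$. The claim is clear for $d\le 1$. The inductive step is immediate in three situations:
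\begin{itemize}
\item If $x$ lies on a facet through $y$, we pass to that facet.
\item Otherwise, if $d>m$, some circuit vanishes on the $m$ coordinates in $\supp y$. Orient it to have a negative entry. One step along it reaches a facet through $y$ without changing those $m$ coordinates.
\item If $y$ has an unbounded edge, we apply Lemma~\ref{lift}(b).
\end{itemize}
So let $2\le d\le m\le3$, and let all edges at $y$ be bounded. Choose $e\in\supp y$ so that $x$ vanishes on the non-empty set $\supp y\setminus\{e\}$. At each neighbour of $y$, exactly one coordinate in $\supp y$ vanishes. If this were always $e$, then $P$ would be the simplex spanned by $y$ and its neighbours. The coordinates in $\supp y\setminus\{e\}$ would be positive on all of $P$, which is false at $x$. Thus a neighbour of $y$ lies on the facet $F$ defined by some $p\in\supp y\setminus\{e\}$, and $x\in F$. If $d=2$, two steps along edges now suffice.

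If $d=3$, write $\supp y=\{e,p,p'\}$. Then $F$ is $2$-dimensional and $x$ lies on its edge defined by $p'$. Call an edge of $F$ \emph{near} if it lies on a facet through $y$. A vertex of $F$ is a neighbour of $y$ exactly when both of its edges in $F$ are near. So there is a maximal chain of consecutive near edges that contains at least two edges. If an end edge of the chain is unbounded, then \eqref{jump} takes us to a neighbour of $y$ in at most two steps. Otherwise each end of the chain meets the edge $e$ or the edge $p'$. They do not both meet $e$, since that would close up the boundary of $F$ without $p'$. We can therefore follow $p'$ to an end of the chain, and then follow the end edge to a neighbour of $y$. One more step proves the claim.

Applying the claim in the face defined by $Z(x)\cap Z(y)$ gives
\begin{equation}\label{one}
\dist(x,y)\le|\supp x\setminus\supp y|\quad\text{if }|\supp x\cap\supp y|\le1.
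\end{equation}

It remains to show that $\dist(x,y)\le|\supp x|-1$ when $|\supp x\cap\supp y|\ge2$. We use induction on $|\supp x|$. If $x$ is a vertex, then $m\le3$ forces it to be equal or adjacent to $y$. Otherwise some circuit is supported in $\supp x$, and one step leads to a point $x'$ with $\supp x'\subsetneq\supp x$. Either \eqref{one} or the inductive hypothesis gives $\dist(x',y)\le|\supp x|-2$.
\end{proof}

\subsection{Paths Beyond Infinity}

\begin{proof}[Proof of Theorem~\ref{compare}]
The hypothesis depends only on $W$, so by Lemma~\ref{perturb} we may assume that $P$ is generic. Then $c\notin W$, because $f>d$. Let $L=W+\R c$, and let $\lambda$ be the linear function on $L$ that is $0$ on $W$ and $1$ at $c$. Put
$$H=\Big\{x\in L:\sum_jx_j=1\Big\},\qquad \widehat P=H\cap\R^N_{\ge0}.$$
The affine space $H$ has dimension $d$, and $\widehat P$ is a polytope. Its part with $\lambda>0$ is a projective copy of $P$.

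\medskip
\emph{Choosing a path.} Let $u$ and $v$ be vertices of $P$. Their rescalings are vertices of $\widehat P$ with exactly $d$ zeros. Apply Lemma~\ref{perturb} to $\widehat P$. For large $n$, the generic polytope $\widehat P_n$ has vertices with zero sets $Z(u)$ and $Z(v)$, and these are joined by an edge path of length $k\le\Db(f,d)$. Pass to a subsequence on which the zero sets along the path are constant and the vertices of the path converge. We obtain $d$-element sets $Z(u)=S_0,S_1,\dots,S_k=Z(v)$ and points $w_0,\dots,w_k\in\widehat P$. Each difference $S_i\setminus S_{i-1}$ consists of a single element $q_i$. Since the coordinates in $S_i$ are independent on the direction space of $H$,
\begin{equation}\label{line}
\{x\in L: x\text{ vanishes on }S_i\}=\R w_i.
\end{equation}

We show that $\dist(u,v)\le k$. If $\lambda(w_i)>0$, then $w_i/\lambda(w_i)$ is a vertex of $P$ with zero set $S_i$. By cutting the path at these indices and treating the pieces separately, we may assume that
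$$\lambda(w_i)\le0\quad\text{for }0<i<k.$$
If $k\le1$, then $u$ and $v$ are equal or adjacent, so let $k\ge2$. Put $I=\{q_1,\dots,q_k\}$. Then $|I|\le k$, and every $S_i$ is contained in $Z(u)\cup I$. For $0<i<k$ the vector
$$r_i=w_i-\lambda(w_i)v$$
is a recession direction of $P$. It agrees with $w_i$ on $Z(v)$. If $\lambda(w_i)<0$, it is positive on all of $\supp v$.

\medskip
\emph{Admissible directions.} For a recession direction $r$ with projection $\pi$, put
$$Y=Z(r)\cap Z(v),\qquad X=Z(r)\setminus Z(v).$$
Call $r$ \emph{admissible} if
\begin{enumerate}[(i)]
\item $Z(r)\subseteq Z(r_{k-1})$ and $Z(v)\setminus Y\subseteq I$;
\item $\pi P$ has dimension $|Y|$, so that $\pi v$ is a vertex of it;
\item $\dist(u,v)\le\dist(\pi u,\pi v)+|Z(v)\setminus Y|$.
\end{enumerate}
The vector $r_{k-1}$ vanishes on $Z(v)\setminus\{q_k\}$, so it is the direction of an unbounded edge at $v$. By Lemma~\ref{lift}(b) it is admissible. By hypothesis, the set $X_0=Z(r_{k-1})\setminus Z(v)$ has at most $(d+2)-(d-1)=3$ elements. For every admissible $r$, the excess of $\pi P$ is therefore $|X|\le|X_0|\le3$.

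Suppose that for some admissible $r$ the set $E=X\setminus(Z(u)\cup I)$ has at most one element. Since $\supp(\pi u)\setminus E\subseteq Z(r)\cap I$, Lemma~\ref{small} together with (i) and (iii) gives
$$\dist(u,v)\le|Z(r)\cap I|+|Z(v)\setminus Z(r)|\le|I|\le k.$$

We may thus assume that this set has at least two elements for every admissible $r$. In particular $X_0\ne\emptyset$, so $\lambda(w_{k-1})=0$ and $r_{k-1}=w_{k-1}$. Hence $X_0$ contains the element $p$ of $S_{k-1}\setminus S_k$, and $p\in Z(u)\cup I$. It follows that
$$X_0=\{p,e,e'\},$$
where $e$ and $e'$ belong to no $S_i$, and that every admissible direction vanishes at $e$ and $e'$.

\medskip
\emph{The remaining case.} Among the admissible directions that also vanish at $p$, choose $r$ with $Y$ minimal. The direction $r_{k-1}$ shows that there is such a direction. By (ii), a vector of $\pi W$ that vanishes on $Y$ is zero. Consequently
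\begin{equation}\label{star}
\pi w=\lambda(w)\,\pi v\quad\text{for every $w\in L$ that vanishes on $Y$.}
\end{equation}
Let $j$ be the least index with $Y\cup\{p\}\subseteq S_j$. By (i), such an index exists and $j\le k-1$.

Suppose that $j\le1$. Then $u$ vanishes on $Y\setminus\{q_1\}$. Either $\pi u=\pi v$, or $q_1\in Y$ and $\pi u$ lies on an edge at $\pi v$. In both cases $\dist(\pi u,\pi v)\le|Y\cap I|$, and (i) and (iii) give $\dist(u,v)\le k$.

We finish by showing that $j\ge2$ is impossible. The point $w_j$ vanishes on $Y\cup\{p\}$ and $v_p>0$, so \eqref{star} gives $\lambda(w_j)=0$ and $\pi w_j=0$. Thus $w_j$ is a recession direction vanishing on the $d+2$ coordinates $S_j\cup\{e,e'\}$. By hypothesis it has no other zeros. The point $w_{j-1}$ does have another zero, namely the element of $S_{j-1}\setminus S_j$, so it is not a multiple of $w_j$. By \eqref{line}, its coordinate $q_j$ is positive.

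The choice of $j$ implies $q_j\in Y\cup\{p\}$. If $q_j=p$, then $w_{j-1}$ vanishes on $Y$, and \eqref{star} gives $\lambda(w_{j-1})>0$. This is false, as $0<j-1<k$. So $q_j\in Y$. Now $\pi r_{j-1}$ vanishes on $Y\setminus\{q_j\}$ and is positive at $q_j$, so it is the direction of an unbounded edge of $\pi P$ at $\pi v$. Lemma~\ref{lift}(b), applied to $\pi P$, shows that $r'=r+r_{j-1}$ is admissible, with $Y$ replaced by $Y\setminus\{q_j\}$.

Being admissible, $r'$ vanishes at $e\in\supp v$. This forces $\lambda(w_{j-1})=0$. Hence $r_{j-1}=w_{j-1}$, which vanishes at $p\in S_{j-1}$. So $r'$ vanishes at $p$, contradicting the minimality of $Y$.
\end{proof}

In any realization of $U_4$, two of the vertices share no facet. A recession direction is non-parallel to some facet through each of them, so it is parallel to at most $6$ of the $8$ facets. Theorem~\ref{compare} and $\Db(8,4)=4$ thus recover the theorem of~\cite{SY15}. We do not know whether the hypothesis of Theorem~\ref{compare} can be dropped for all $f$ and $d$.

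\section{Polyhedra with Few Facets or Low Dimension}\label{se:few}

\subsection{Upper Bounds}

Two lemmas handle the polyhedra in Theorem~\ref{main} that Theorem~\ref{compare} does not cover.

\begin{mylemma}\label{three}
$\DC(f,3)\le\lfloor2f/3\rfloor-1$.
\end{mylemma}

\begin{proof}
By \eqref{low} and Lemma~\ref{perturb}, it suffices to treat a generic unbounded $P$. Add the inequality $\sum_jx_j\le M$ with $M$ large. This gives a simple $3$-polytope with at most $f+1$ facets, and so with at most $2f-2$ vertices. Let $T$ be the new facet. The vertices of $T$ lie on unbounded edges of $P$, and its edges lie in $2$-faces of $P$.

A subpath that enters $T$, follows $\ell$ of its edges and then leaves has $\ell+2$ edges. Its first vertex already lies on the first of the corresponding unbounded edges. By \eqref{jump} we can visit the other $\ell$ unbounded edges in turn, and then go to the vertex of the last one, in at most $\ell+1$ circuit steps. So every edge path between vertices of $P$ that meets $T$ yields a strictly shorter circuit walk in $P$.

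The graph of a $3$-polytope is $3$-connected. Join two given vertices of $P$ by three internally disjoint paths of least total length. If $\nu$ vertices are unused, this length is at most $2f-1-\nu$. If no path meets $T$, then $\nu\ge3$. If exactly one does, it omits a vertex of $T$, since otherwise an edge of $T$ would shorten it; so $\nu\ge1$, and we save one more step. If two or more do, we save at least two steps. In every case we get three circuit walks of total length at most $2f-3$, and we take the shortest.
\end{proof}

\begin{mylemma}\label{short}
Let $P$ be generic, and let $u$ and $v$ be vertices with $Z(u)\cap Z(v)=\emptyset$. If some recession direction has at most three non-zero coordinates, then for some $k\in\{2,3\}$,
$$\dist(u,v)\le\DC(f-k,d-1)+k-1.$$
\end{mylemma}

\begin{proof}
Let $r$ be a circuit conforming to that direction, and let $k=|\supp r|\le3$. The kernel of its projection $\pi$ on $W$ is $\R r$, so $\pi P$ has dimension $d-1$ and $f-k$ coordinates. Put $k_u=|\supp r\cap Z(u)|$ and $k_v=|\supp r\cap Z(v)|$. Both are positive, and $k_u+k_v\le k$. The point $\pi u$ has $d-k_u$ zeros, so it is a vertex of $\pi P$ if $k_u=1$ and lies on an edge if $k_u=2$. Hence every vertex of $\pi P$ is within $k_u-1+\DC(f-k,d-1)$ steps of $\pi u$.

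By Lemma~\ref{lift}(a), it now suffices to find a vertex $z$ of $\pi P$ such that $\dist(x,v)\le k_v$ for every $x\in P$ with $\pi x=z$. If $k_v=1$, then $r$ is the direction of an unbounded edge at $v$, and we take $z=\pi v$.

If $k_v=2$, let $F$ be the $2$-face defined by $Z(v)\cap Z(r)$. It is the preimage of an edge of $\pi P$. If an edge of $F$ at $v$ is unbounded, then by \eqref{jump} any vertex of $\pi F$ will do. Otherwise the two edges of $F$ at $v$, with directions $g^1$ and $g^2$, are blocked by coordinates $j_1,j_2\in\supp v$. The vector $r$ is a positive combination of $g^1$ and $g^2$, and $|\supp r\cap\supp v|\le1$. If $j_1$ and $j_2$ were both in $\supp r$, they would coincide, and $r$ would be negative there. So one of them is in $Z(r)$. The corresponding neighbour $v'$ of $v$ has $d-1$ zeros in $Z(r)$, and hence has an unbounded edge with direction $r$. We take $z=\pi v'$.
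\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
For $d=2$, a direction is parallel to at most two facets, so Theorem~\ref{compare} applies. For $d=3$ we use Lemma~\ref{three} and \eqref{low}.

For $d\ge4$ and $f-d\le6$ we use induction on $d$. By the inductive hypothesis, \eqref{low} and \eqref{few}, Conjecture~\ref{conj} holds in dimension $d-1$ for excess at most $6$. By Lemma~\ref{perturb} we may take $P$ generic. Let $u$ and $v$ be vertices. There are three cases.
\begin{itemize}
\item The vertices share a facet. Then $\dist(u,v)\le\DC(f-1,d-1)\le f-d$. For $(f,d)=(10,4)$ the bound is $\DC(9,3)\le5$.
\item They share no facet, and some recession direction has at most three non-zero coordinates. Lemma~\ref{short} gives
$$\dist(u,v)\le(f-k)-(d-1)+k-1=f-d.$$
For $(f,d)=(10,4)$ it gives $\DC(8,3)+1\le5$ or $\DC(7,3)+2\le5$.
\item Every recession direction has at most $f-4\le d+2$ zeros. Then Theorem~\ref{compare} applies.
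\end{itemize}
In view of \eqref{few}, each case gives $\dist(u,v)\le\Db(f,d)$.
\end{proof}

\subsection{Truncated Simplices}

Repeatedly cutting off vertices of a simplex is a classical way to obtain large graph diameter; see Klee~\cite{Kle64}. If the cuts are shallow enough, it works for circuit diameter too. For $d=2$ this recovers the bound of~\cite{BDF16}.

\begin{mytheorem}\label{trunc}
For all $f>d\ge2$ there is a simple $d$-polytope with $f$ facets and circuit diameter at least $k_f=f-d+1-\lfloor(f-1)/d\rfloor$.
\end{mytheorem}

\begin{proof}
We fix all the normals first. Let $a_1,\dots,a_d$ be the unit vectors of $\R^d$, let $a_{d+1}=-(a_1+\dots+a_d)$, and let $a_{n+1}=a_{n-d+1}+\dots+a_n$ for $d<n<f$. Up to positive scaling, the matrix with these $f$ rows has finitely many circuits. In this proof a \emph{walk} starts at the origin and takes maximal steps along these circuits.

We construct simple polytopes $P_n$ with inner normals $a_1,\dots,a_n$, having the origin as a vertex and a vertex $v_n$ on the last $d$ facets. Let $J_n$ consist of the last $i$ facets, where $1\le i\le d$ and $i\equiv n\pmod d$. We maintain the property that a walk in $P_n$ touching every facet in $J_n$ has at least $k_n$ steps. For $n=f$ this proves the theorem, because $v_f$ lies on all facets in $J_f$. We start with the standard simplex $P_{d+1}$, for which $k_{d+1}=1$.

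The function $a_{n+1}\cdot x$ is minimized over $P_n$ only at $v_n$. Obtain $P_{n+1}$ by adding the inequality $a_{n+1}\cdot x\ge a_{n+1}\cdot v_n+\delta$. Only finitely many points of $P_n$ are vertices or can be reached in at most $k_n$ steps. Choose $\delta>0$ so that all of them except $v_n$ satisfy the new inequality strictly. Since $v_n$ cannot be reached in fewer than $k_n$ steps, the walks of length less than $k_n$ are the same in $P_n$ and $P_{n+1}$, and they avoid facet $n+1$. If $i=d$, then $J_{n+1}=\{n+1\}$ and $k_{n+1}=k_n$, so the property is preserved.

If $i<d$, then $J_{n+1}=J_n\cup\{n+1\}$ and $k_{n+1}=k_n+1$. Suppose that a walk in $P_{n+1}$ with at most $k_n$ steps touches all these facets. Then it has exactly $k_n$ steps, and its endpoint lies both on facet $n+1$ and on a facet in $J_n$ that it had not touched before. Its last step is therefore maximal in $P_n$ as well. So a point on the new hyperplane can be reached in $k_n$ steps in $P_n$, contrary to the choice of $\delta$.
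\end{proof}

We have $k_f=\Db(f,d)$ for $d\le3$. Also $k_f=f-d$ for $f\le2d$, and $k_f=5$ for $(f,d)=(10,4)$. This proves the lower bound in Theorem~\ref{main} except for the pairs $(9,4)$ and $(11,5)$. It also shows that Theorem~\ref{compare} is sharp for $(11,4)$ and $(12,4)$, where $\Db$ equals $6$ and $7$~\cite{BS11,BDHS13}.

\section{The Klee-Walkup Polytope}\label{se:Q4}

Cutting off the unbounded edges of $U_4$ by a ninth facet gives the simple polytope $Q_4$, whose graph diameter is $5$~\cite{KW67}. Stephen and Yusun~\cite{SY15} found representations of $Q_4$ with circuit diameters $3$ and $4$, and speculated that $5$ never occurs. We show that it does. We first restrict the shape of a short walk, by a variant of the $\mathcal C$-simplicity argument of~\cite{BSY18}.

\begin{mylemma}\label{flag}
Fix a matrix $A$ of rank $d$. For $b$ outside a finite union of hyperplanes, the following holds in $\{x\in\R^d:Ax\ge b\}$. If the vertices $u$ and $v$ share no facet, then a circuit walk from $u$ to $v$ with at most $d$ steps has exactly $d$ steps. Each step enters a new facet through $v$, and the walk never leaves that facet.
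\end{mylemma}

\begin{proof}
First exclude the $b$ for which some vertex has more than $d$ tight inequalities. Consider a walk $u=y^0,\dots,y^k$ with $k\le d$ and $y^i=y^{i-1}+\alpha_ig^i$. It is determined by the set $U$ of rows tight at $u$, the normalized circuits $g^i$, and a row $j_i$ blocking each step. With these data fixed, $y^i$ and
$$\alpha_i=\frac{b_{j_i}-a_{j_i}\cdot y^{i-1}}{a_{j_i}\cdot g^i}$$
are linear functions of the $b_j$ with $j\in U\cup\{j_1,\dots,j_i\}$. There are finitely many choices of data. Exclude every $b$ that satisfies an equation $a_j\cdot y^i=b_j$ which is not an identity in $b$.

Let $y^k=v$, and let row $j$ be tight at $v$. Then $a_j\cdot y^k=b_j$ is an identity and $j\notin U$, so $j$ is one of the $j_i$. Thus $k=d$, and $j_1,\dots,j_d$ are the $d$ facets through $v$. The form $\alpha_i$ involves $b_{j_i}$ but no $b_{j_l}$ with $l>i$, so $\alpha_1,\dots,\alpha_d$ are linearly independent. The identities $a_{j_i}\cdot y^i=b_{j_i}=a_{j_i}\cdot y^d$ give $\sum_{l>i}\alpha_l\,(a_{j_i}\cdot g^l)=0$ identically. Hence $a_{j_i}\cdot g^l=0$ for all $l>i$.
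\end{proof}

\subsection{A Representation of $Q_4$ with Circuit Diameter 5}

Let $Q(b)=\{y\in\R^4:Ay\ge b\}$, where
$$A=\begin{pmatrix}
-16&-13&-20&-19\\
-13&-16&-19&-20\\
-115&-125&-154&-157\\
-125&-115&-157&-154\\
1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&1\\
-531&-531&-1062&-1062
\end{pmatrix}
\quad\text{and}\quad
b^0=\begin{pmatrix}-1\\-1\\-8\\-8\\0\\0\\0\\0\\-53\end{pmatrix}.$$
Write $s_1,\dots,s_9$ for the slacks. As in~\cite{SY15}, a vertex is named by the facets that contain it. The map $(y_1,y_2,y_3,y_4)\mapsto(y_2,y_1,y_4,y_3)$ is a symmetry of $Q(b^0)$, and acts on the facets as $(12)(34)(56)(78)$.

In Section~\ref{se:comp} we check that $Q(b^0)$ is a realization of $Q_4$ with the following properties.
\begin{enumerate}[(P1)]
\item The neighbours of \V{5678} are \V{1678}, \V{2578}, \V{5689} and \V{5679}. Each of $s_1,s_2,s_3,s_4,s_9$ strictly decreases in every feasible direction at \V{5678}.
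\item The neighbours of \V{1678} in facet \texttt{1} are \V{1467}, \V{1478} and \V{1689}. Each of $s_2,s_3,s_4,s_5,s_9$ strictly decreases in every feasible direction at \V{1678} within that facet.
\item The neighbours of \V{1234} in the $2$-face on facets \texttt{1} and \texttt{4} are \V{1345} and \V{1249}. Let $\Theta$ be the triangle spanned by these three vertices. A move from \V{1467} or \V{1478} to any point of $\Theta$ strictly decreases $s_2,s_3,s_9$ and changes each of $s_5,s_6,s_7,s_8$.
\end{enumerate}
The polytope is simple and the inequalities are strict. So these properties and their mirror images persist for all $b$ near $b^0$.

\begin{mytheorem}\label{Q4}
For every $b$ sufficiently close to $b^0$ and outside a finite union of hyperplanes, $Q(b)$ is a realization of $Q_4$ with circuit diameter $5$.
\end{mytheorem}

\begin{proof}
The graph diameter gives the upper bound. Suppose that a circuit walk from \V{5678} to \V{1234} has at most four steps. By Lemma~\ref{flag}, each step enters a new facet among \texttt{1}--\texttt{4}, and the walk stays on it. Recall that a circuit step keeps at least three slacks constant.

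By (P1), the first step keeps three of $s_5,\dots,s_8$ constant, so it follows an edge. It must end at \V{1678} or \V{2578}. The two cases are mirror images, so assume the first. The second step stays in facet \texttt{1}. By (P2) it keeps two of $s_6,s_7,s_8$ constant, so it too follows an edge. It must end at \V{1467} or \V{1478}. The third step stays on facets \texttt{1} and \texttt{4} and enters facet \texttt{2} or \texttt{3}, so it ends in $\Theta$. By (P3) it keeps only $s_1$ and $s_4$ constant, a contradiction.
\end{proof}

\subsection{A Truncated Wedge with Circuit Diameter 6}

The last example is obtained by wedging and truncating, which Holt and Klee~\cite{HK98} used to build polytopes whose graph diameter meets the Hirsch bound. We have to check that the new circuits do not help.

\begin{mytheorem}\label{wedge}
There is a simple $5$-polytope with $11$ facets and circuit diameter $6$.
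\end{mytheorem}

\begin{proof}
Let $\varphi=s_1+s_2+s_3+s_4$. On $Q(b^0)$ this function vanishes only at \V{1234}. For small $\delta>0$ put
$$R=\{(y,t): s_1(y),\dots,s_8(y)\ge0,\ \ 0\le t\le s_9(y),\ \ t+\varphi(y)\ge\delta\}.$$
This is the wedge over facet \texttt{9}, with the vertex $(\V{1234},0)$ cut off by a new facet $T$. It is simple and has $11$ facets. Dropping $t$ maps $R$ into $Q(b^0)$, and maps $T$ into $B=\{y\in Q(b^0):\varphi(y)\le\delta\}$.

Take $\delta$ so small that $B$ contains no vertex other than \V{1234} and misses all edges at \V{5678}, \V{1678} and \V{2578}. Then $B$ meets the $2$-face on facets \texttt{1} and \texttt{4} only inside $\Theta$, and likewise for the mirror image. Now perturb the right-hand side of $R$ slightly so that Lemma~\ref{flag} applies. Up to a translation in $t$, the result has the same form over a nearby $Q(b)$, and these conditions still hold.

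A circuit $(g,\tau)$ of $R$ is orthogonal to four independent facet normals. If $g\ne0$, eliminating $t$ shows that at least three of the functions
\begin{equation}\label{list}
s_1,\ \dots,\ s_9,\ \varphi,\ s_9+\varphi
\end{equation}
are constant along $g$. In each of the moves described in (P1)--(P3), both $\varphi$ and $s_9$ strictly decrease. So the last two functions in \eqref{list} are never constant along those moves.

The vertices $(\V{5678},0)$ and $(\V{1234},\delta)$ share no facet. Suppose that a walk from the first to the second has at most five steps. By Lemma~\ref{flag}, each step enters a new facet among \texttt{1}--\texttt{4} and $T$, and the walk stays on it. Follow the $y$-coordinate. It must move in the first step, and by (P1) it moves along an edge. This edge misses $B$, so the step ends above \V{1678} or its mirror image; assume the former. It must move again in the second step, and by (P2) and the same reasoning it ends at \V{1467} or \V{1478}. The third step enters facet \texttt{2}, facet \texttt{3} or $T$, so it ends above $\Theta$. By (P3), only two functions in \eqref{list} are constant along it, a contradiction.

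The circuit diameter is therefore at least $6$, and it is at most $\Db(11,5)=6$.
\end{proof}

Theorems~\ref{Q4} and~\ref{wedge} supply the two missing lower bounds. This completes the proof of Theorem~\ref{main}.

\section{Computational Details}\label{se:comp}

The checks in this section can be done by hand. Among the results quoted in the proof of Theorem~\ref{main}, the equality $\Db(d+6,d)=6$ for $d\ge6$ has a computer-assisted proof~\cite{BS11}. It is not needed for the circuit $5$-step conjecture.

We first identify $Q(b^0)$. The Klee-Walkup realization $\tilde U_4$, as given in~\cite{SY15}, consists of the $x\in\R^4_{\ge0}$ with
\begin{align*}
6x_1+3x_2-x_4&\le1,& 35x_1+45x_2-6x_3-3x_4&\le8,\\
3x_1+6x_2-x_3&\le1,& 45x_1+35x_2-3x_3-6x_4&\le8.
\end{align*}
Up to the symmetry above, its $15$ vertices are
\begin{gather*}
0,\quad \tfrac16(1,0,0,0),\quad \tfrac19(2,0,0,3),\quad \tfrac1{75}(11,3,0,0),\quad \tfrac19(0,3,11,0),\\
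\tfrac1{10}(1,1,0,0),\quad \tfrac1{75}(24,0,0,80),\quad \tfrac16(0,3,13,3),\quad (1,1,8,8).
\end{gather*}
The function $\sigma(x)=x_1+x_2+2x_3+2x_4$ is at most $34$ at all of them. So $\tilde U_4\cap\{\sigma\le53\}$ is a realization of $Q_4$. Substitution shows that $Q(b^0)$ is its image under the projective map $y=x/(1+10\sigma(x))$. Todd's polytope~\cite{Tod80} is related to $\tilde U_4$ by a map of the same kind.

For (P1), the feasible cone at $\V{5678}=0$ is the non-negative orthant, and rows $1,2,3,4,9$ of $A$ are strictly negative. The $y_1$-axis first meets facet \texttt{1}, at $1/16$. The $y_3$-axis first meets facet \texttt{9}, at $53/1062<1/20$. The other two axes are mirror images of these.

Table~\ref{tab} lists the vertices in (P2) and (P3). Each has exactly four zero slacks, and two vertices sharing three zeros are adjacent. This gives the stated neighbours.

\begin{table}[htbp]
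\centering
\begin{tabular}{c|r|rrrrrrrr}
& $D$ & $Ds_2$ & $Ds_3$ & $Ds_4$ & $Ds_5$ & $Ds_6$ & $Ds_7$ & $Ds_8$ & $Ds_9$\\ \hline
\V{1678} & 16 & 3 & 13 & 3 & 1 & 0 & 0 & 0 & 317\\ \hline
\V{1689} & 6372 & 323 & 1928 & 957 & 2 & 0 & 317 & 0 & 0\\
\V{1467} & 89 & 3 & 11 & 0 & 2 & 0 & 0 & 3 & 469\\
\V{1478} & 215 & 24 & 80 & 0 & 11 & 3 & 0 & 0 & 3961\\ \hline
\V{1345} & 356 & 1 & 0 & 0 & 0 & 3 & 13 & 3 & 283\\
\V{1234} & 341 & 0 & 0 & 0 & 1 & 1 & 8 & 8 & 19\\
\V{1249} & 531 & 0 & 1 & 0 & 2 & 1 & 11 & 14 & 0
\end{tabular}
\medskip
\caption{Exact slacks in $Q(b^0)$, with common denominator $D$ in each row. Throughout, $s_1=0$ and $y=(s_5,s_6,s_7,s_8)$.}\label{tab}
\end{table}

For (P2), each of $s_2,s_3,s_4,s_5,s_9$ is strictly larger in the first row than in the next three. The edges to those three vertices generate the feasible cone at \V{1678} within facet \texttt{1}.

For (P3), we compare with the last three rows, which are the vertices of $\Theta$. At \V{1467}, each of $s_2,s_3,s_5,s_8,s_9$ is strictly larger than in all three rows, and $s_6$ and $s_7$ are strictly smaller. At \V{1478}, each of $s_2,s_3,s_5,s_6,s_9$ is strictly larger, and $s_7$ and $s_8$ are strictly smaller. By convexity the same comparisons hold with every point of $\Theta$.

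\begin{thebibliography}{BDHS13}

\bibitem[BBB23]{BBB23} A.~E. Black, S.~Borgwardt and M.~Brugger. On the circuit diameter conjecture for counterexamples to the Hirsch conjecture. arXiv:2302.03977, 2023.

\bibitem[BDF16]{BDF16} S.~Borgwardt, J.~A. De Loera and E.~Finhold. Edges versus circuits: a hierarchy of diameters in polyhedra. \emph{Adv. Geom.} 16, 2016. arXiv:1409.7638.

\bibitem[BDHS13]{BDHS13} D.~Bremner, A.~Deza, W.~Hua and L.~Schewe. More bounds on the diameters of convex polytopes. \emph{Optim. Methods Softw.} 28, 2013. arXiv:0911.4982.

\bibitem[BFH15]{BFH15} S.~Borgwardt, E.~Finhold and R.~Hemmecke. On the circuit diameter of dual transportation polyhedra. \emph{SIAM J. Discrete Math.} 29, 2015. arXiv:1405.3184.

\bibitem[BS11]{BS11} D.~Bremner and L.~Schewe. Edge-graph diameter bounds for convex polytopes with few facets. \emph{Exp. Math.} 20, 2011. arXiv:0809.0915.

\bibitem[BSY18]{BSY18} S.~Borgwardt, T.~Stephen and T.~Yusun. On the circuit diameter conjecture. \emph{Discrete Comput. Geom.} 60, 2018. arXiv:1611.08039 (whose numbering is used here).

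\bibitem[Goo72]{Goo72} P.~R. Goodey. Some upper bounds for the diameters of convex polytopes. \emph{Israel J. Math.} 11:380--385, 1972.

\bibitem[HK98]{HK98} F.~Holt and V.~Klee. Many polytopes meeting the conjectured Hirsch bound. \emph{Discrete Comput. Geom.} 20:1--17, 1998.

\bibitem[Kle64]{Kle64} V.~Klee. Diameters of polyhedral graphs. \emph{Canad. J. Math.} 16:602--614, 1964.

\bibitem[KW67]{KW67} V.~Klee and D.~W. Walkup. The $d$-step conjecture for polyhedra of dimension $d<6$. \emph{Acta Math.} 117:53--78, 1967.

\bibitem[Nat26]{Nat26} B.~Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.

\bibitem[Roc69]{Roc69} R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press, 1969.

\bibitem[San12]{San12} F.~Santos. A counterexample to the Hirsch conjecture. \emph{Ann. of Math.} 176:383--412, 2012.

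\bibitem[SY15]{SY15} T.~Stephen and T.~Yusun. Circuit diameter and Klee-Walkup constructions. arXiv:1503.05252, 2015.

\bibitem[Tod80]{Tod80} M.~J. Todd. The monotonic bounded Hirsch conjecture is false for dimension at least 4. \emph{Math. Oper. Res.} 5:599--601, 1980.

\end{thebibliography}

\end{document}
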